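# Optimal Stochastic Algorithms for Matrix Functions with Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction solves linear systems and principal component problems in a few passes over the data, whereas a general matrix function takes one pass per Krylov step. We determine how far the speed-up extends. Let $H$ be an average of $n$ symmetric matrices with variance $\sigma^2$, accessed through products with single components. We show that applying a bounded polynomial of degree $k$ in $H$ to a vector, with error $\varepsilon$, takes
$$\tilde\Theta\Big(k+\min\Big\{\frac{\sigma^2k^4}{\varepsilon^2},\ \Big(\frac{n\sigma k^2}{\varepsilon}\Big)^{2/3},\ nk\Big\}\Big)$$
products in the worst case. The upper bound is attained by a new Chebyshev recurrence with variance reduction. The lower bound holds for all randomized adaptive algorithms. We also show that a family of analytic matrix functions can be applied in a polylogarithmic number of passes if and only if it has rational approximations of polylogarithmic degree.

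## I. Introduction

Spectral filtering is the task of applying a function of an empirical matrix to a vector. It asks for
$$y_*=p(H)v,\qquad H=\frac1n\sum_{i=1}^nH_i, \tag{1}$$
where $v\in\mathbb R^d$ and each symmetric $H_i$ is the Hessian or covariance of one example or block of examples. We scale the spectrum of $H$ into $[-1,1]$ and take $p$ to be a polynomial of degree at most $k$, bounded by one there. A *query* returns $H_ix$ for a chosen $i$ and $x$, and a *pass* is $n$ queries. We write $\sigma^2$ for the variance of a random component. Problem (1) underlies principal component regression [1], influence functions [2], the spectral analysis of neural networks [3], and Hamiltonian dynamics for Gaussian posteriors [4].

The Lanczos and Chebyshev recurrences solve (1) in $k$ passes. Musco et al. [5], Braverman et al. [6], and Bakshi and Tang [7] studied how such recurrences tolerate inexact products. The best of these analyses require relative error about $\varepsilon/k^2$ in each product. However, meeting this tolerance with mini-batches costs about $\sigma^2k^5/\varepsilon^2$ queries.

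For special filters, variance reduction does much better. Johnson and Zhang [8] introduced SVRG. Its accelerated versions [9] solve a linear system with positive semidefinite components in $\tilde O(n+\sqrt n\,k)$ queries, where $k$ is the square root of the condition number. Shamir [10] and Garber et al. [11] treated the leading eigenvector, and Xu et al. [12] did so with a variance-reduced Chebyshev recurrence. Principal component projection first needed a number of passes polynomial in the inverse gap [1], [13]. Jin and Sidford [14] reduced it to nearly linear time through rational approximation, and they also treated the square root. These works leave two questions open. Can variance reduction accelerate an *arbitrary* filter? Which filters can it bring down to nearly linear time?

Existing lower bounds do not answer these questions. Those of Lan and Zhou [15] and of Woodworth and Srebro [16] concern minimization and have order $n+\sqrt n\,k$. Those of Simchowitz et al. [17] and Chewi et al. [18] concern a single matrix.

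We answer both questions and make four **contributions**.

(1) We propose the Chebyshev recurrence with variance reduction (CRVR). It is unbiased, stores $O(1)$ vectors, and applies to every filter. With $N=\sigma^2k^4/\varepsilon^2$, it uses $\tilde O(\Phi)$ queries, where
$$\Phi=k+\min\{N,\ n^{2/3}N^{1/3},\ nk\}. \tag{2}$$
For example, when $N=nk$ it replaces $k$ passes by $\tilde O(k^{1/3})$ passes.

(2) We prove that every randomized adaptive algorithm needs $\Omega(\Phi)$ queries for the Chebyshev polynomial $T_k$. For this filter the bounds match up to a constant.

(3) We propose Hankel reduction with variance reduction (HRVR), whose number of passes is governed by the rational degree of the filter. We prove a converse for every filter. Thus, good rational approximation, which is sufficient in [14], is also necessary.

(4) We show that following $k$ leapfrog steps on a well-conditioned quadratic finite sum takes $\Theta(\min\{nk,k^2/\varepsilon^2\})$ gradient queries. Betancourt [4] argued that naive subsampling spoils Hamiltonian trajectories. Our bound covers all subsampling schemes and control variates.

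Section II reviews the two basic recurrences. Section III presents and analyzes our algorithms. Section IV proves the lower bounds and their consequences, and Section V concludes.

## II. Full-Batch and Mini-Batch Chebyshev Algorithms

### A. Full-Batch Algorithm

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds, with $U_j=0$ for $j<0$. We have $U_j-U_{j-2}=2T_j$ for $j\ge1$. On $[-1,1]$,
$$|T_j|\le1,\qquad |U_j(x)|\le\min\{j+1,(1-x^2)^{-1/2}\},\qquad |U_j-U_{j-2}|\le2 . \tag{3}$$
The $U_j$ are orthonormal for the semicircle law $d\nu=\frac2\pi\sqrt{1-x^2}\,dx$. Their generating function is
$$\sum_{j\ge0}z^jU_j(x)=(1-2zx+z^2)^{-1}. \tag{4}$$

We use both expansions $p=\sum_jc_jT_j=\sum_ja_jU_j$. Put $\omega_0=1$ and $\omega_j=2$ for $j\ge1$, and consider
$$x_{-1}=0,\qquad x_0=v,\qquad x_{j+1}=g_j-x_{j-1}. \tag{5}$$
The choice $g_j=\omega_jHx_j$ gives $x_j=T_j(H)v$. Hence $\sum_jc_jx_j=y_*$ after $nk$ queries.

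### B. Mini-Batch Algorithm

For a list $\mathcal S$ of $b$ independent uniform indices, let $H_{\mathcal S}=\frac1b\sum_{i\in\mathcal S}H_i$. The mini-batch algorithm uses $g_j=\omega_jH_{\mathcal S_j}x_j$, with a fresh list at each step.

For any choice of $g_j$, define the defect $\xi_j=g_j-\omega_jHx_j$. Induction on (5) gives
$$x_j-T_j(H)v=\sum_{s<j}U_{j-1-s}(H)\,\xi_s . \tag{6}$$
Near the ends of the spectrum, a defect can therefore be amplified by a factor $k$.

## III. Matrix Functions with Variance Reduction

SVRG reduces variance because its iterates approach a snapshot. The iterates $T_j(H)v$ oscillate and have no limit, so we use the full passes differently.

### A. Framework of the Algorithms

CRVR cancels old errors. At the end of each epoch, two full products remove the sum of the defects at even steps and the sum at odd steps. By (3), a defect that is removed within $m$ steps is amplified by at most $m$. The periodic full pass is borrowed from SVRG [8], and the correction is akin to error feedback in gradient quantization [19].

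> **Algorithm 1 (CRVR).** Given an epoch length $m\ge2$ and a batch size $b$, set $x_{-1}=0$, $x_0=v$ and $z_0=z_1=h_0=h_1=0$.
>
> For $j=0,\dots,k-1$, with $o=j\bmod2$:
> 1. Set $z_o\leftarrow z_o+\omega_jx_j$.
> 2. If $(j\bmod m)<m-2$ (a *sampled step*), set $g_j=\omega_jH_{\mathcal S_j}x_j$ and $h_o\leftarrow h_o+g_j$.
> 3. Otherwise (a *full step*), set $g_j=Hz_o-h_o$, and then reset $z_o=h_o=0$.
> 4. Set $x_{j+1}=g_j-x_{j-1}$.
>
> Output $y=\sum_{j=0}^kc_jx_j$, accumulated during the loop.

HRVR is meant for high accuracy. It turns the filter into a linear system with few unknown vectors. For a function $f=\sum_ja_jU_j$, define the Hankel matrix
$$\Gamma_f=(a_{i+j+1})_{i,j\ge0},$$
with singular values $s_1\ge s_2\ge\cdots$. Only the leading $k\times k$ block of $\Gamma_p$ is nonzero, and we identify $\Gamma_p$ with that block. Set
$$\alpha=1+\tfrac1k,\qquad D=\operatorname{diag}(1,\alpha,\dots,\alpha^{k-1}),\qquad \tilde\Gamma=D\Gamma_pD .$$
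Let $\mathbf e_0,\dots,\mathbf e_{k-1}$ be the standard basis. Let $Z$ be the shift $Z\mathbf e_j=\mathbf e_{j+1}$, with $Z\mathbf e_{k-1}=0$. Let $V\in\mathbb R^{k\times r}$ contain the $r$ leading right singular vectors of $\tilde\Gamma$, and define
$$M=\alpha^{-1}V^TZV,\qquad \beta=V^T\mathbf e_0,\qquad \gamma=V^T\tilde\Gamma\mathbf e_0 .$$
This is a damped form of model reduction by the singular value decomposition [20]. For $X\in\mathbb R^{d\times r}$, let
$$\mathcal L(X)=X-2HXM+XM^2 .$$

> **Algorithm 2 (HRVR).** Given $r,b,K,L$, output $a_0v$ if $r=0$. Otherwise set $B=2Hv\gamma^T-v\gamma^TM$ and $X=0$.
>
> Repeat $L$ times:
> 1. Compute $R=B-\mathcal L(X)$ exactly.
> 2. Set $Y_{-1}=0$, $Y_0=R$, and $Y_{j+1}=2H_{\mathcal S_j}Y_j-Y_{j-1}$ for $0\le j<K$.
> 3. Set $X\leftarrow X+\sum_{j=0}^KY_jM^j$.
>
> Output $y=a_0v+X\beta$.

### B. Convergence Analysis

We work in exact arithmetic, with $0<\varepsilon\le1$ and three assumptions.

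**Assumption 1.** The $H_i$ are symmetric, $\|H\|\le1$, and $\|v\|=1$.

**Assumption 2.** For all $x$, $\frac1n\sum_i\|(H_i-H)x\|^2\le\sigma^2\|x\|^2$.

**Assumption 3.** The real polynomial $p$ has degree at most $k$, where $k\ge1$, and $\|p\|_\infty\le1$. All uniform norms are taken on $[-1,1]$.

The *rational degree* $\rho_f(\delta)$ is the least $r$ such that $\|f-q\|_\infty\le\delta$ for some ratio $q$ of polynomials of degree at most $r$, with no pole in $[-1,1]$. We also put
$$\Lambda=\sum_{j\ge0}(j+1)(j+2)\alpha^{-j}=2(k+1)^3 .$$

Lemma 1 is a Dirichlet kernel estimate of the kind used in [7]. Lemma 2 is an elementary form of the classical link between Hankel operators and rational approximation [21], [22].

**Lemma 1.** *For $t\ge1$, let $D_t=\sum_jc_j(U_{j-t}-U_{j-t-2})$. Then $\|D_t\|_\infty\le2\ell$, where $\ell=3+2\ln k$. If $p=T_k$, one may take $\ell=1$.*

*Proof.* We have $D_t(\cos\theta)=2\operatorname{Re}\sum_{l=0}^{k-1}c_{t+l}e^{\mathrm il\theta}-c_t$. For $j\ge1$, $c_j=\frac1\pi\int_{-\pi}^{\pi}p(\cos\phi)e^{-\mathrm ij\phi}d\phi$. Hence $|c_t|\le2$ and
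$$\Big|\sum_{l=0}^{k-1}c_{t+l}e^{\mathrm il\theta}\Big|\le\frac2\pi\int_0^\pi\min\{k,\pi/u\}\,du=2(1+\ln k).$$
The claim for $T_k$ follows from (3). ∎

**Lemma 2.** *Let $s_j$ be the singular values of $\Gamma_p$.*

*(a) For every bounded measurable $f$, $\|\Gamma_f\|\le2\|f\|_\infty$.*

*(b) If $\rho_p(\delta)\le r$, then $s_{r+1}\le2\delta$.*

*(c) For $0\le r\le k$, the function $q=a_0+\sum_{j\ge0}(\gamma^TM^j\beta)U_{j+1}$ is rational of degree at most $r$, and $\|p-q\|_\infty\le15(k+1)^3s_{r+1}$.*

*Proof.* (a) The coefficients of $f$ are $a_j=\frac{\mathrm i}\pi\int_{-\pi}^\pi f(\cos\phi)\sin\phi\;e^{-\mathrm i(j+1)\phi}d\phi$. Substitute this into $u^T\Gamma_fu'$ and apply the Cauchy–Schwarz inequality and Parseval's identity.

(b) Subtracting (4) at two points shows that
$$\frac{f(x)-f(y)}{x-y}=2\sum_{i,j}(\Gamma_f)_{ij}U_i(x)U_j(y). \tag{7}$$
This holds for polynomials and for functions analytic near $[-1,1]$, whose coefficients decay geometrically. Suppose that $f=f_1/f_2$ is rational of degree at most $r$. Then the left side is a polynomial of degree at most $r-1$ in each variable, divided by $f_2(x)f_2(y)$. Thus $\Gamma_f$ has rank at most $r$. Now apply (a) to $p-f$.

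(c) Since $\|M\|\le1/\alpha<1$, (4) gives
$$q(x)=a_0+\gamma^T(2xI-M)(I-2xM+M^2)^{-1}\beta ,$$
and the inverse exists on $[-1,1]$. By Cramer's rule, $q$ has degree at most $r$.

The matrix $\tilde\Gamma$ has entries $\alpha^{i+j}a_{i+j+1}$. Therefore $\tilde\Gamma Z=Z^T\tilde\Gamma$, and $a_{j+1}=\alpha^{-j}\mathbf e_0^T\tilde\Gamma Z^j\mathbf e_0$ for all $j\ge0$. Put $\Pi=VV^T$ and $u_j=(\Pi Z)^j\Pi\mathbf e_0$, so that $\gamma^TM^j\beta=\alpha^{-j}\mathbf e_0^T\tilde\Gamma u_j$. The vectors $\delta_j=\tilde\Gamma(u_j-Z^j\mathbf e_0)$ satisfy
$$\delta_0=\tilde\Gamma(\Pi-I)\mathbf e_0,\qquad \delta_{j+1}=\tilde\Gamma(\Pi-I)Zu_j+Z^T\delta_j .$$
Since $\|D\|\le e$, we have $\|\tilde\Gamma(\Pi-I)\|\le e^2s_{r+1}$. Hence $\|\delta_j\|\le(j+1)e^2s_{r+1}$. Summing against $\alpha^{-j}|U_{j+1}|\le\alpha^{-j}(j+2)$ gives
$$\|p-q\|_\infty\le e^2\Lambda s_{r+1}\le15(k+1)^3s_{r+1}. \qquad ∎$$

We now prove the two upper bounds.

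**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $\ell$ be as in Lemma 1. With $b=\max\{1,\lceil8\sigma^2\ell^2km^2/\varepsilon^2\rceil\}$, CRVR satisfies $\mathbb Ey=y_*$ and $\mathbb E\|y-y_*\|^2\le\varepsilon^2$. For a suitable $m$, its number of queries is*
$$O\big(k+\min\{\ell^2N,\ n^{2/3}(\ell^2N)^{1/3},\ nk\}\big).$$

*Proof.* For a sampled step $s$, let $s'$ be the next full step of the same parity, extending the schedule beyond $k-1$ if necessary. Then $s'-s$ is even and smaller than $m$. At a full step $j$, the update gives $\xi_j=-\sum_{s:\,s'=j}\xi_s$. So (6) becomes
$$x_j-T_j(H)v=\sum_{s<j\text{ sampled}}(U_{j-1-s}-U_{j-1-s'})(H)\,\xi_s . \tag{8}$$
Each coefficient in (8) is a deterministic matrix. By telescoping and (3), its norm is at most $m$.

The defects at sampled steps are martingale differences, and $\mathbb E\|\xi_s\|^2\le4\sigma^2\mathbb E\|x_s\|^2/b$. Hence $\mathbb Ex_j=T_j(H)v$. If $\mathbb E\|x_s\|^2\le2$ for all $s<j$, then
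$$\mathbb E\|x_j\|^2\le1+8\sigma^2km^2/b\le2 .$$
By induction, this bound holds for every $j\le k$.

Multiply (8) by $c_j$ and sum over $j$. The coefficient of $\xi_s$ in $y-y_*$ is $(D_{s+1}+D_{s+3}+\dots+D_{s'-1})(H)$. By Lemma 1, its norm is at most $m\ell$. Thus
$$\mathbb E\|y-y_*\|^2\le k\,(m\ell)^2\cdot8\sigma^2/b\le\varepsilon^2 .$$

Put $N'=\ell^2N$ and $J=(N'/n)^{1/3}$. The number of queries is at most
$$k+8N'(m/k)^2+2n\lfloor(k+1)/m\rfloor .$$

- If $J\le1$, take $m=k+2$. The cost is at most $k+72N'$.
- If $1<J\le k/2$, take $m=\lceil k/J\rceil$. The cost is at most $k+36nJ$.
- Otherwise, take $m=2$. All steps are full, and the cost is $nk\le2nJ$.

Each case gives the stated bound. ∎

**Theorem 2.** *Suppose that Assumptions 1–3 hold. With suitable parameters, HRVR satisfies $\mathbb E\|y-y_*\|^2\le\varepsilon^2$ and uses*
$$\rho_p\Big(\frac{\varepsilon}{60(k+1)^3}\Big)\cdot O\Big(\big(n+(k+\sigma^2k^4)\ln(2k)\big)\ln\frac{2k}\varepsilon\Big)$$
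*queries.*

*Proof.* Let $r\ge0$ be the least integer with $s_{r+1}\le\varepsilon/(30(k+1)^3)$. By Lemma 2, $r$ is at most the rational degree in the statement, and $\|p-q\|_\infty\le\varepsilon/2$. This settles the case $r=0$. Otherwise, choose
$$b=\max\{1,\lceil128\sigma^2\Lambda\rceil\},\quad K=\lceil(k+1)\ln(512\Lambda)\rceil,\quad L=\Big\lceil\log_2\frac{18(k+1)^2}\varepsilon\Big\rceil .$$

By (4), $\mathcal L^{-1}(R)=\sum_jU_j(H)RM^j$. In the Frobenius norm, $\mathcal L^{-1}$ therefore has norm at most $\sum_j(j+1)\alpha^{-j}=(k+1)^2$. Moreover,
$$X_*:=\mathcal L^{-1}(B)=\sum_jU_{j+1}(H)v\gamma^TM^j,$$
so $a_0v+X_*\beta=q(H)v$. Since $\sum_ja_j^2\le1$, we have $\|B\|_F\le3\|\gamma\|\le3e\le9$.

Consider one round, conditionally on $R$. The matrices $\Xi_j=2(H_{\mathcal S_j}-H)Y_j$ are martingale differences, and
$$Y_j=U_j(H)R+\sum_{s<j}U_{j-1-s}(H)\Xi_s .$$
Consequently,
$$\mathbb E\|Y_j\|_F^2\le(j+1)^2\|R\|_F^2+\frac{4\sigma^2}b\sum_{s<j}(j-s)^2\,\mathbb E\|Y_s\|_F^2 .$$
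Let $W=\sum_{j=0}^K\alpha^{-j}\mathbb E\|Y_j\|_F^2$. Summing the last inequality gives $W\le\Lambda\|R\|_F^2+4\sigma^2\Lambda W/b$, and hence $W\le2\Lambda\|R\|_F^2$.

Collecting powers of $M$ shows that the next residual is
$$-\sum_{j<K}\Xi_jM^{j+1}-\big[(Y_{K-1}-2HY_K)M^{K+1}+Y_KM^{K+2}\big].$$
The sum has root mean square at most $(4\sigma^2W/b)^{1/2}\le\|R\|_F/4$. The bracket has root mean square at most $4(\alpha^{-K}W)^{1/2}\le\|R\|_F/4$, because $\alpha^K\ge512\Lambda$.

Each round thus halves the root mean square of the residual. After $L$ rounds,
$$(\mathbb E\|X-X_*\|_F^2)^{1/2}\le9(k+1)^22^{-L}\le\varepsilon/2 .$$
Since $\|\beta\|\le1$, the error bound follows. The cost is at most $n+Lr(n+Kb)$. ∎

## IV. Lower Bounds

Let $Q(p;n,\sigma,\varepsilon)$ be the least $Q$ with the following property. In every dimension, some randomized adaptive algorithm makes at most $Q$ queries and achieves $\mathbb E\|y-p(H)v\|^2\le\varepsilon^2$ on all instances satisfying Assumptions 1 and 2. Memory and computation between queries are unrestricted.

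Algorithms that achieve error $\varepsilon$ only with probability $2/3$ are covered at a logarithmic loss. Repeat such an algorithm $O(\ln(2/\varepsilon))$ times, select an output within $2\varepsilon$ of a majority, and project it onto the unit ball. The root mean square error is then at most $4\varepsilon$.

### A. Description of the Hard Instances

We call $G=(Z_0+Z_0^T)/\sqrt{8d}$ a *GOE matrix* if $Z_0\in\mathbb R^{d\times d}$ has independent standard normal entries. We need two known facts.

**Lemma 3** ([23]). *As $d\to\infty$, $\|G\|\to1$ in probability, and every moment of $\|G\|$ stays bounded. For every polynomial $f$ and deterministic unit vector $v$, both $\frac1d\operatorname{tr}f(G)$ and $v^Tf(G)v$ converge in probability to $\int f\,d\nu$.*

The claim about $v$ follows from the claim about the trace by orthogonal invariance.

**Lemma 4** (cf. Houdré and Kagan [24]). *Let $F$ be a vector-valued polynomial of degree at most $k$ in a standard Gaussian vector. With Hilbert–Schmidt norms on derivatives,*
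$$\mathbb E\|F-\mathbb EF\|^2\ge\max\Big\{\tfrac1k\mathbb E\|\nabla F\|^2,\ \ \mathbb E\|\nabla F\|^2-\tfrac12\mathbb E\|\nabla^2F\|^2\Big\}.$$

*Proof.* Let $V_l$ be the squared norm of the Hermite component of degree $l\ge1$. The variance, $\mathbb E\|\nabla F\|^2$ and $\mathbb E\|\nabla^2F\|^2$ equal $\sum V_l$, $\sum lV_l$ and $\sum l(l-1)V_l$. Use $l\le k$ and $l-l(l-1)/2\le1$. ∎

For a polynomial $f$ with Hankel singular values $s_j$, define
$$t_f(u)=\int_u^\infty s_{\lceil x\rceil}^2\,dx .$$
This function is convex and nonincreasing. At an integer $u$, it equals $\sum_{j>u}s_j^2$.

The next theorem is the main tool. The derivative of $y_*$ with respect to a component is described by a Hankel matrix. After $u$ queries to that component, the algorithm has removed a part of rank at most $u$, and the rest remains as posterior variance.

**Theorem 3.** *Let $p$ satisfy Assumption 3. Let $[c-w,c+w]\subseteq[-1,1]$ with $w>0$, and write $f(x)=p(c+wx)=\sum_ja_jU_j(x)$. Let $\tau\in(0,1]$ and $\mu\in\{1,\dots,n\}$. Suppose that $\mu=1$ or $4w\tau\sqrt\mu\le\sigma$. Then every algorithm with $Q$ queries and root mean square error at most $\varepsilon$ satisfies*
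$$\varepsilon^2\ge\max\Big\{\frac{\tau^2}k\,t_f(Q/\mu),\ \ \tau^2t_f(Q/\mu)-\tau^4\sum_jj^2a_j^2\Big\}. \tag{9}$$
*This holds even under the promise that the spectrum of $H$ lies in $[c-w,c+w]$ and that $\|H_i-H\|\le\sigma$ for all $i$.*

*Proof.* **Step 1: the instance.** Split the indices into $\mu$ groups of sizes $n_g\ge n/(2\mu)$. Let $G_0,\dots,G_\mu$ be independent GOE matrices, and fix a unit vector $v$. For $i$ in group $g$, set
$$H_i=cI+w\theta\Big(\sqrt{1-\tau^2}\,G_0+\frac{\tau n}{n_g\sqrt\mu}G_g\Big).$$
Then $H=cI+wX$, where
$$X=\theta\Big(\sqrt{1-\tau^2}\,G_0+\frac\tau{\sqrt\mu}\sum_{g=1}^\mu G_g\Big)$$
is $\theta$ times a GOE matrix. We let $\theta=\theta_d\uparrow1$ slowly enough that $\Pr(\|X\|\le1)\to1$. All other parameters stay fixed as $d\to\infty$.

If $\mu=1$, then $H_i=H$. Otherwise, $\max_i\|H_i-H\|\le w\tau(2\sqrt\mu+1)(1+o(1))\le\sigma$ with probability tending to one. So the promise holds with probability $1-o(1)$.

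The target is $F=f(X)v$. We stop the algorithm after $Q$ queries on every input and project its output onto the unit ball. This cannot increase the error on valid inputs. By the moment bound in Lemma 3,
$$\mathbb E\|y-F\|^2\le\varepsilon^2+o(1). \tag{10}$$

**Step 2: conditioning.** Reveal $G_0$ and the random seed. A query $x$ to group $g$ then reveals exactly $G_gx$. Let $P_g$ project onto the orthogonal complement of the vectors queried in group $g$. Its corank $q_g$ satisfies $\sum_gq_g\le Q$.

An isotropic Gaussian vector, conditioned on adaptively chosen linear measurements, remains isotropic on their common kernel. This follows by conditioning on one measurement at a time; similar conditioning is used in [17]. Given the transcript, the $G_g$ are therefore distributed as known matrices plus $P_gG_g'P_g$, with independent GOE matrices $G_g'$.

The target $F$ is a polynomial of degree at most $k$ in these remaining Gaussian variables. Below, $\nabla F$ and $\nabla^2F$ refer to standardized coordinates for them. The left side of (10) is at least the expected conditional variance of $F$, which we bound with Lemma 4.

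**Step 3: an approximate isometry.** Write $U_i$ for $U_i(X)$. For fixed matrices $A_i$, fixed vectors $z_i$ and a GOE matrix $G'$, a direct computation gives
$$\mathbb E\Big\|2\sum_iA_iG'z_i\Big\|^2=\frac1d\sum_{i,l}\Big(\langle z_i,z_l\rangle\operatorname{tr}(A_l^TA_i)+z_i^TA_l^TA_iz_l\Big).$$
Take $A_i=U_iP$, where $P$ is an orthogonal projection of corank at most $Q$. Removing $P$ changes each trace by at most $Q\|U_i\|\|U_l\|$. Also, $\frac1d\operatorname{tr}(U_lU_i)\to\delta_{il}$ by Lemma 3. Hence there is $\eta=\eta_d(X)\ge0$ such that, for all such $P$ and all $z_0,\dots,z_{k-1}$,
$$\Big|\,\mathbb E_{G'}\Big\|2\sum_iU_iPG'z_i\Big\|^2-\sum_i\|z_i\|^2\Big|\le\eta\sum_i\|z_i\|^2 . \tag{11}$$
Enlarging $\eta$, we may also assume that $\mathbf U=[U_0v,\dots,U_{k-1}v]$ satisfies
$$\|\mathbf U^T\mathbf U-I\|\le\eta . \tag{12}$$
By Lemma 3, $\eta$ can be chosen to tend to zero in probability and to be bounded by a fixed polynomial in $\|X\|$. All its moments then tend to zero. The uniformity in $P$ matters, because the $P_g$ depend on $X$.

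**Step 4: the first derivative.** Differentiating the matrix form of (4) gives
$$Df(X)[E]=2\sum_{i,j}a_{i+j+1}U_iEU_j .$$
Let $z_i$ be the $i$-th column of $\mathbf U\Gamma_f$. By (11),
$$\|\nabla F\|^2=\frac{\theta^2\tau^2}\mu\sum_g\mathbb E_{G'}\Big\|2\sum_iU_iP_gG'P_gz_i\Big\|^2\ge\frac{\theta^2\tau^2(1-\eta)_+}\mu\sum_g\|P_g\mathbf U\Gamma_f\|_F^2 .$$
The matrix $P_g\mathbf U\Gamma_f$ differs from $\mathbf U\Gamma_f$ by rank at most $q_g$. By the Eckart–Young theorem and (12), its squared Frobenius norm is at least $(1-\eta)_+t_f(q_g)$. Since $t_f$ is convex and nonincreasing,
$$\|\nabla F\|^2\ge\theta^2\tau^2(1-\eta)_+^2\,t_f(Q/\mu). \tag{13}$$

**Step 5: the second derivative.** Differentiating again gives
$$D^2f(X)[E,E']=4\sum_{i,j,l}a_{i+j+l+2}\big(U_iEU_jE'U_l+U_iE'U_jEU_l\big).$$
Restricting a bilinear map to a subspace cannot increase its Hilbert–Schmidt norm, so we may drop the projections $P_g$. For independent GOE matrices $G'$ and $G''$,
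$$\|\nabla^2F\|^2\le4\tau^4\,\mathbb E_{G',G''}\Big\|4\sum_{i,j,l}a_{i+j+l+2}U_iG'U_jG''U_lv\Big\|^2 .$$
Apply (11) twice with $P=I$, and then (12). This yields
$$\|\nabla^2F\|^2\le4\tau^4(1+\eta)^3\sum_j\binom j2a_j^2\le2\tau^4(1+\eta)^3\sum_jj^2a_j^2 . \tag{14}$$

Finally, apply Lemma 4 conditionally on the transcript, and take expectations in (13) and (14). Comparing with (10) and letting $d\to\infty$ proves (9). ∎

### B. Optimality of CRVR

We apply Theorem 3 on intervals where the filter oscillates. Call $f$ *$J$-oscillating*, for an integer $J\ge1$, if $\psi(\phi)=f(\cos\phi)$ has two properties:

- It is bounded by one and is $2J$-Lipschitz.
- It takes the values $\pm1$ alternately at some points $0\le\phi_0<\dots<\phi_J\le\pi$.

**Lemma 5.** *There are absolute constants $\varepsilon_0,c_1>0$ with the following property. If $f(x)=p(c+wx)$ is $J$-oscillating and $\varepsilon\le\varepsilon_0$, then, even under the promise of Theorem 3,*
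$$Q\ge c_1\max\Big\{J,\ \min\Big\{nJ,\ \frac{\sigma^2J^2}{w^2\varepsilon^2}\Big\}\Big\}.$$

*Proof.* We have $\psi(\phi)\sin\phi=\sum_ja_j\sin((j+1)\phi)$. Parseval's identity for the derivative gives
$$\sum_jj^2a_j^2\le2(2J+1)^2\le18J^2 . \tag{15}$$
By (7),
$$t_f(0)=\frac14\iint\Big(\frac{f(x)-f(y)}{x-y}\Big)^2d\nu(x)\,d\nu(y).$$

Every gap $\phi_{j+1}-\phi_j$ is at least $1/J$. Call $j\in\{0,\dots,J-1\}$ *good* if its gap is at most $2\pi/J$ and $\min\{j,J-1-j\}\ge\lfloor J/8\rfloor$. The first condition excludes at most $J/2$ indices and the second at most $J/4$. So at least $J/4$ indices are good.

For a good $j$, consider the rectangle of angles
$$\Big[\phi_j+\frac1{8J},\ \phi_j+\frac1{4J}\Big]\times\Big[\phi_{j+1}-\frac1{4J},\ \phi_{j+1}-\frac1{8J}\Big].$$
On this rectangle the two values of $\psi$ differ by at least $1$, and the two cosines differ by at most $2\pi/J$. Both angles are at least $1/64$ away from $0$ and $\pi$, so the density $\frac2\pi\sin^2\phi$ of $\nu$ is bounded below. The rectangles are disjoint, and each contributes an absolute constant to the integral.

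Hence $t_f(0)\ge5c_0J$ for an absolute $c_0\in(0,1)$. Since $s_j\le2$ by Lemma 2(a),
$$t_f(c_0J)\ge c_0J . \tag{16}$$

Set $\varepsilon_0=c_0/12$ and $\tau^2=4\varepsilon^2/(c_0J)\le1$. Suppose that $Q\le c_0J\mu$ for some $\mu$ allowed in Theorem 3. Then (9), (15) and (16) give
$$\varepsilon^2\ge4\varepsilon^2-288\varepsilon^4/c_0^2\ge2\varepsilon^2,$$
which is impossible. Thus $Q>c_0J\mu$. The allowed values are $\mu=1$ and all positive integers $\mu\le\min\{n,\ c_0\sigma^2J/(64w^2\varepsilon^2)\}$. Taking the largest proves the lemma. ∎

**Theorem 4.** *For all $n,k\ge1$, $\sigma\ge0$ and $\varepsilon\le\varepsilon_0$,*
$$Q(T_k;n,\sigma,\varepsilon)=\Theta(\Phi),$$
*with $\Phi$ as in (2) and absolute constants. The worst case over all $p$ satisfying Assumption 3 lies between $\Omega(\Phi)$ and $O(\Phi\ln^2(2k))$.*

*Proof.* The upper bounds follow from Theorem 1.

For the lower bound, fix $J\in\{1,\dots,k\}$ and use the interval $[\cos(\pi J/k),1]$. Thus $w=\sin^2(\pi J/(2k))$ and $c=1-w$. Define $\vartheta(\phi)\in[0,\pi]$ by $\cos\vartheta=c+w\cos\phi$, that is,
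$$\sin(\vartheta/2)=\sqrt w\,\sin(\phi/2).$$
As $\phi$ goes from $0$ to $\pi$, the angle $\vartheta$ increases from $0$ to $\pi J/k$. Its derivative is at most $\sqrt w\le\pi J/(2k)$. Since $\psi=\cos(k\vartheta)$, the function $f$ is $J$-oscillating. Lemma 5 gives
$$Q=\Omega\big(\max\{J,\ \min\{nJ,\ N/J^2\}\}\big).$$

The choice $J=k$ gives $Q=\Omega(k)$. If $N<n$, the choice $J=1$ gives $Q=\Omega(N)$. Otherwise, take $J=\min\{k,\lfloor(N/n)^{1/3}\rfloor\}$. Then
$$N/J^2\ge nJ\ge\tfrac12\min\{nk,\ n^{2/3}N^{1/3}\},$$
which completes the proof. ∎

### C. Filters Computable in Nearly Linear Time

The first bound in (9) gives a converse to Theorem 2 for each individual filter.

**Theorem 5.** *Let $p$ satisfy Assumption 3, and let $\sigma>0$. Then*
$$Q(p;n,\sigma,\varepsilon)\ge\frac n2\,\rho_p\Big(22\,(k+1)^{7/2}\max\Big\{1,\frac{4\sqrt n}\sigma\Big\}\,\varepsilon\Big).$$

*Proof.* Use Theorem 3 with $c=0$, $w=1$, $\mu=n$ and $\tau=\min\{1,\sigma/(4\sqrt n)\}$. Let $r$ be the number of singular values of $\Gamma_p$ above $\delta=\varepsilon\sqrt{2k}/\tau$.

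If $r\ge1$ and $Q\le nr/2$, then $t_p(Q/n)>\delta^2/2$. By (9), $\varepsilon^2>\tau^2\delta^2/(2k)=\varepsilon^2$, a contradiction. Hence $Q\ge nr/2$. Since $s_{r+1}\le\delta$, Lemma 2(c) gives $\rho_p(15(k+1)^3\delta)\le r$. ∎

We define $Q(f;n,\sigma,\varepsilon)$ for a general function $f$ in the same way. Say that $f$ has *scale* $\kappa\ge2$ if, for every $\eta\in(0,\frac12)$, it is within $\eta$ of a polynomial that is bounded by one and has degree at most $\kappa\ln(\kappa/\eta)$. The full-batch algorithm applies such a function in $\tilde O(\kappa)$ passes.

**Corollary 1.** *Fix $\sigma>0$, and let $\mathcal F$ be a family of functions, each with its own scale $\kappa$. The following are equivalent.*

*(i) For some $C$, $Q(f;n,\sigma,\varepsilon)\le C(n+\kappa^C)\ln^C(\kappa/\varepsilon)$ for all $f\in\mathcal F$, $n\ge1$ and $\varepsilon\in(0,\frac12)$.*

*(ii) For some $C'$, $\rho_f(\delta)\le C'\ln^{C'}(\kappa/\delta)$ for all $f\in\mathcal F$ and $\delta\in(0,\frac12)$.*

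*Proof.* Given $\eta$, let $p$ be the approximant of $f$, and let $k=\lfloor\kappa\ln(\kappa/\eta)\rfloor$.

Assume (ii). Take $\eta=(\varepsilon/\kappa)^A$, with the constant $A$ so large that $2\eta\le\varepsilon/(120(k+1)^3)$. We have $\rho_p(2\eta)\le\rho_f(\eta)$. Theorem 2, applied to $p$ with accuracy $\varepsilon/2$, gives (i).

Assume (i). Take $n=\lceil\kappa^C\rceil$ and $\eta=(\delta/\kappa)^A$. Choose $A=A(C,\sigma)$ so large that the tolerance in Theorem 5, at accuracy $2\eta$, is at most $\delta/2$. Then
$$\rho_f(\delta)\le\rho_p(\delta/2)\le\frac2nQ(p;n,\sigma,2\eta)\le\frac2nQ(f;n,\sigma,\eta)\le4C\ln^C(\kappa/\eta),$$
which gives (ii). ∎

Normalized ridge filters satisfy (ii) with degree one. The gradient flow filters $e^{-t(1+x)}$ satisfy it with degree $O(\ln(1/\delta))$ [25]. The wave filters $\cos(tx)$ have scale $O(1+t)$ and violate (ii), since any approximation within $1/4$ has $\Omega(t)$ zeros for large $t$.

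### D. Hamiltonian Dynamics

Consider the potential $\frac1n\sum_i\frac12x^TA_ix$, and put $H_i=I-A_i/2$. A component gradient $A_ix$ is equivalent to a query $H_ix$. The leapfrog integrator with unit step and mass, started at rest from $v$, reaches $T_k(H)v$ after $k$ steps.

**Corollary 2.** *Let $k\ge36$ and $\varepsilon\le\varepsilon_0$. Over potentials with $\frac12I\preceq A_i\preceq\frac72I$, computing the $k$-th leapfrog position with root mean square error $\varepsilon$ takes $\Theta(\min\{nk,k^2/\varepsilon^2\})$ component gradients.*

*Proof.* The condition on $A_i$ means that $\|H_i\|\le3/4$.

For the upper bound, Assumption 2 holds with $\sigma=1$, and $\|U_j(H)\|\le2$ by (3). Run the mini-batch algorithm with $b=\lceil32k/\varepsilon^2\rceil$. The induction in Theorem 1, applied to (6) with coefficient bound $2$, gives mean square error at most $32k/b\le\varepsilon^2$. The full-batch algorithm gives the bound $nk$.

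For the lower bound, take $c=0$, $w=1/2$ and $\sigma=1/4$. The promise in Theorem 3 then implies $\|H_i\|\le3/4$. The function $\psi(\phi)=\cos(k\arccos(\frac12\cos\phi))$ is $k/2$-Lipschitz and has at least $\lfloor k/3\rfloor$ alternating extrema with values $\pm1$. For $k\ge36$, the function $f$ is therefore $\lceil k/4\rceil$-oscillating, and Lemma 5 applies. ∎

On this class, no control variate improves on the better of full batches and plain mini-batches by more than a constant. The statement concerns the accuracy of a trajectory and is not a lower bound for sampling.

## V. Conclusions

We determined the worst-case query complexity of polynomial filters of a finite sum. CRVR is optimal up to a constant for Chebyshev polynomials, and up to a factor $O(\ln^2(2k))$ over all bounded polynomials. Between the mini-batch and full-batch regimes lies a third regime, with complexity $(n\sigma k^2/\varepsilon)^{2/3}$, in which variance reduction gives a polynomial gain. At high accuracy, the filters that can be applied in nearly linear time are exactly those with good rational approximations, and HRVR applies all of them.

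Three questions remain. The tolerances in Theorems 2 and 5 differ by a polynomial factor, so these theorems do not give the exact cost of every filter at every accuracy. Our hard instances have full-rank components and unbounded dimension. Some restriction of this kind is needed, since $nd$ queries reveal any instance, but we have not determined the smallest dimension that suffices. Finally, scalar outputs such as $v^Tp(H)v$ may be cheaper than the vector $p(H)v$.
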